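# A Short Proof of Stability for the Spatio-Temporal Graph Scattering Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

The main guarantee for the spatio-temporal graph scattering transform (ST-GST) of Pan, Chen and Ortega is its stability under relative perturbations of the spatial graph. The existing proof imports a perturbation theorem for graph wavelets and carries it along every path of the scattering tree. We give a short, self-contained proof that needs neither step. Every admissible perturbation is a dilation of the graph shift up to second order, so the change in a filter can be read off from a binomial expansion. One scalar recursion then controls the whole tree. The argument replaces the factor $J^\ell$ at depth $\ell$ by $J$, and the resulting leading constant is optimal. The original statement omits a second-order remainder that occurs in its proof. We determine exactly which tree shapes allow this omission for small perturbations.

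## 1 Introduction

ST-GST (Pan et al., 2021) computes features of a signal $X$ on $N$ nodes and $T$ time stamps by alternating fixed wavelet filters with a pointwise nonlinearity. The spatial graph shift $S_s$ is often known only approximately, so one needs to know how far the features move when it changes.

**The stability theorem.** Theorem 2 of Pan et al. (2021) concerns the shift $\widehat S_s=S_s+E^\top S_s+S_sE$, where the eigenvalues of $E$ have modulus at most $\epsilon/2$ and relative spread at most $\epsilon$. After cancelling a normalizing factor common to both sides, its conclusion is

$$
\|\Phi(S_s,S_t,X)-\Phi(\widehat S_s,S_t,X)\|\le \frac{\epsilon CD}{B}\sqrt{\sum_{\ell=0}^{L-1}\ell^2B^{2\ell}J^\ell}\;\frac{\|X\|}{\sqrt N}.\tag{1}
$$

Here the tree has $L$ layers and branching number $J$, and $B,C,D$ are constants of the filter banks.

**How the theorem must be read.** Two conventions are implicit in the original proof. First, (1) is established up to $O(\epsilon^2)$: this term appears in Lemma 3 of that paper and is dropped in Lemma 4. Second, $E$ is unitarily diagonalizable, as the wavelet result cited there requires. Section 5 shows that the statement is false if either convention is removed. We prove the theorem under these two conventions, and we also remove the remainder for small $\epsilon$ on every tree shape where that is possible.

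The contributions of this note are the following:

- We prove the theorem using only elementary norm inequalities and the spectral theorem for a single matrix. No perturbation result is quoted.
- The same proof gives the optimal leading constant, an explicit remainder, and stability to signal noise.
- We show that (1) holds verbatim for small $\epsilon$ when $J\ge2$ and $L\ge3$. For every other tree with $L\ge 2$, it can fail for all $\epsilon\in(0,1)$.

## 2 Related Work

**Stability of graph filters.** The analytic input to (1) is Proposition 2 of Gama et al. (2019b); see also Theorem 3 of Gama et al. (2020). Their method expands powers of the perturbed shift into noncommuting sums, passes to the graph Fourier basis, and estimates divided differences of the kernel. The closeness of $E$ to a multiple of the identity is used within that calculation. Exact dilations are a known easy case. They serve as an illustration in Gama et al. (2020), and Ribeiro (2020) treats them by binomial expansion. Our observation is that if the hypothesis on $E$ is used at the outset, this easy calculation already covers the general case.

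**Stability of scattering transforms.** Gama et al. (2019b) and Pan et al. (2021) bound the effect of a structure perturbation one path at a time. Treating a whole layer as one operator goes back to Mallat (2012). It is used on graphs, with other measures of perturbation, by Gama et al. (2019a), Koke & Kutyniok (2022) and Perlmutter et al. (2023). Our Lemma 1 is a version of this standard argument, arranged so that the perturbed filters need no frame bound.

## 3 Spatio-Temporal Graph Scattering Transform

We recall the separable transform of Pan et al. (2021). Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_2$ is the spectral norm.

**Graphs and wavelets.** The shifts $S_s\in\mathbb R^{N\times N}$ and $S_t\in\mathbb R^{T\times T}$ are symmetric. The spatial filters are $H_i=h_i(S_s)$ for $1\le i\le J_s$, and the temporal filters are $G_k=g_k(S_t)$ for $1\le k\le J_t$. As in the original definition, the kernels are polynomials; Appendix A covers other kernels. The banks have upper frame bounds $B_1,B_2>0$:

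$$
\sum_i\|H_ix\|^2\le B_1^2\|x\|^2,\qquad \sum_k\|G_ky\|^2\le B_2^2\|y\|^2 .
$$

Put $J=J_sJ_t$ and $B=B_1B_2$. Let $W$ be the linear map sending $Z\in\mathbb R^{N\times T}$ to the list of $J$ signals $(H_iZG_k^\top)_{i,k}$. Applying the frame bounds to rows and then to columns gives

$$
\|WZ\|^2\le B_2^2\sum_i\|H_iZ\|^2\le B^2\|Z\|^2 .\tag{2}
$$

**Scattering.** Let $W$ act on a list of signals one member at a time, which does not change its operator norm. The layers of the scattering tree are the lists

$$
z_0=X,\qquad z_{\ell+1}=\sigma(Wz_\ell),
$$

where $\sigma$ is the entrywise absolute value. We use only that $\sigma$ is nonexpansive and fixes $0$. The feature map $\Phi(S_s,S_t,X)$ collects the spatial averages $\frac1N\mathbf 1^\top Z$ of all signals $Z$ in $z_0,\dots,z_{L-1}$. This pooling has operator norm $1/\sqrt N$. For another linear pooling, substitute its norm in the bounds below.

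## 4 Theoretical Analysis

We state the results here and prove them in Appendix B. Both stability theorems follow from one estimate, which allows the input and the filters to change together.

**Lemma 1.** Let $\Phi$ be the feature map computed from $W$ and $X$. Let $\widehat\Phi$ be computed from $\widehat W$ and $X+\Delta$, where $\widehat W$ is any linear map with $\|\widehat W-W\|_2\le\eta$. Then

$$
\|\Phi-\widehat\Phi\|^2\le\frac1N\sum_{\ell=0}^{L-1}\Big[(B+\eta)^\ell\big(\|X\|+\|\Delta\|\big)-B^\ell\|X\|\Big]^2 .
$$

### 4.1 Perturbation of the signal

Keeping the filters fixed recovers Theorem 1 of Pan et al. (2021).

**Theorem 1.** For all $X,\Delta\in\mathbb R^{N\times T}$,

$$
\|\Phi(S_s,S_t,X)-\Phi(S_s,S_t,X+\Delta)\|\le\sqrt{\sum_{\ell=0}^{L-1}B^{2\ell}}\;\frac{\|\Delta\|}{\sqrt N}.
$$

### 4.2 Perturbation of the graph structure

Now keep $X$ fixed and let $\widehat S_s=S_s+E^\top S_s+S_sE$.

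**Theorem 2.** Let $E\in\mathbb R^{N\times N}$ be normal (for instance, symmetric), with eigenvalues satisfying

$$
|m_N|\le\epsilon/2,\qquad |m_i-m_N|\le\epsilon|m_N|\quad\text{for all } i .
$$

Let $C,D>0$ be such that $|\lambda h_i'(\lambda)|\le C$ on the spectrum of $S_s$ and $|g_k(\lambda)|\le D$ on the spectrum of $S_t$, for all $i,k$. There are constants $K,\epsilon_0>0$ with the following properties.

(i) For $0<\epsilon\le1$,

$$
\|\Phi(S_s,S_t,X)-\Phi(\widehat S_s,S_t,X)\|\le\left(\frac{\epsilon CD}{B}\sqrt{\sum_{\ell=0}^{L-1}\ell^2B^{2\ell}J}+K\epsilon^2\right)\frac{\|X\|}{\sqrt N}.\tag{3}
$$

In particular, (1) holds up to $O(\epsilon^2)$ for all $J$ and $L$.

(ii) If $J\ge2$ and $L\ge3$, then (1) holds with no remainder for $0<\epsilon\le\epsilon_0$.

The constants depend only on $B,C,D,J,L$, the spatial kernels, and an upper bound $r$ for $\|S_s\|_2$. They do not depend on $N$, $T$, $E$ or $X$.

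The proof also gives a fully explicit bound, (6) below, valid for every $\epsilon>0$. The condition on $\lambda h_i'(\lambda)$ is needed only at the eigenvalues of $S_s$. This is useful because no nonconstant polynomial satisfies it on all of $\mathbb R$. For $B=1$, $J=100$ and $L=3$, the leading term of (3) is about nine times smaller than the right side of (1).

## 5 Examples

Three examples show that the constant in (3) is optimal and that the qualifications in Theorem 2 are necessary. They play no part in the proof. In each, $N=2$, $T=1$, the only temporal kernel is $g=1$, and $X=(1,1)^\top$. Thus $D=1$ and $\|X\|/\sqrt N=1$. Each spatial kernel is a polynomial on an interval containing both spectra, extended so that $|\lambda h'(\lambda)|\le C$ on all of $\mathbb R$.

**The leading constant is optimal, and the remainder is needed.** Let $L\ge2$ and $0<\epsilon<1$. Take $S_s=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $E=-\frac\epsilon2I$, so that $\widehat S_s=(1-\epsilon)S_s$. Use $J$ copies of

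$$
h(\lambda)=20L+9\lambda-\lambda^3\qquad(|\lambda|\le\sqrt3),
$$

continued by constants. Then $C=6$ and $B=\sqrt J\,b$, where $b=h(1)=20L+8$. Each feature at depth $\ell$ moves from $b^\ell$ to $(b-\delta)^\ell$, where $\delta=6\epsilon+3\epsilon^2-\epsilon^3$. Hence

$$
\|\Phi-\widehat\Phi\|^2=\sum_{\ell=0}^{L-1}J^\ell\big(b^\ell-(b-\delta)^\ell\big)^2 .
$$

Since $6\epsilon(1+\epsilon/3)\le\delta\le8\epsilon$, for $1\le\ell<L$ we have

$$
b^\ell-(b-\delta)^\ell\ge\ell b^{\ell-1}\delta\Big(1-\frac{(\ell-1)\delta}{2b}\Big)\ge6\epsilon\,\ell b^{\ell-1}\Big(1+\frac\epsilon3\Big)\Big(1-\frac\epsilon5\Big)>6\epsilon\,\ell b^{\ell-1}.
$$

So $\|\Phi-\widehat\Phi\|$ strictly exceeds the leading term of (3). When $J=1$ or $L=2$, that term equals the right side of (1), and (1) fails.

**The threshold $\epsilon_0$ must depend on the kernels.** Fix any $0<\epsilon\le1/9$. Take $S_s=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and $E=\frac\epsilon2\operatorname{diag}(1-\epsilon,1)$. Then $S_sX=0$, while $\det\widehat S_s=-\epsilon^4/4\neq0$ and $\|\widehat S_s\|_2\le4$.

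For $n\ge2$, let $h_1(\lambda)=(1-\lambda^2/16)^n$ on $[-4,4]$ and $0$ elsewhere, and let $h_2=1-h_1$. For every $n$ this is a frame with $B=1$. We may take $C=2$, because $nu(1-u)^{n-1}\le1$ on $[0,1]$. Now $h_1(S_s)X=X$, whereas $h_1(\widehat S_s)X\to0$ as $n\to\infty$. One feature therefore changes by an amount tending to $1$. For $L=3$, the right side of (1) is $6\sqrt2\,\epsilon<1$.

**Eigenvalues do not control a non-normal $E$.** Take $S_s=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $E=\begin{pmatrix}\epsilon/2&1\\0&\epsilon/2\end{pmatrix}$ with $\epsilon\le1$. Let $h$ be smooth and compactly supported, with $h(\lambda)=\lambda$ on $[-4,4]$. The eigenvalue conditions hold, yet the feature at depth one moves from $1$ to $2+\epsilon$.

## 6 Conclusions

The structural stability of ST-GST rests on two facts: i) an admissible perturbation is a dilation up to second order; and ii) a scattering layer is one bounded linear map followed by a nonexpansive one. Using these facts directly removes the divided differences and the induction over paths, and it gives the best possible first-order constant.

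## Appendix A. Other Designs of Graph Wavelets

The polynomial form of the kernels is used only in Lemma 2 below. That lemma and its proof apply unchanged to a power series with radius of convergence greater than $r(1+\epsilon+\epsilon^2)$.

Much less regularity is enough. Let $\Omega=\{t\lambda:\ \tfrac12\le t\le\tfrac32,\ \lambda\in\operatorname{spec}S_s\}$.

**Proposition 1.** Suppose that each spatial kernel $h$ is locally Lipschitz on $\mathbb R\setminus\{0\}$, that $h(\mu)-h(0)=O(|\mu|)$ as $\mu\to0$, and that $|\lambda h'(\lambda)|\le C$ almost everywhere on $\Omega$. Then the conclusions of Theorem 2 hold for $\epsilon\le1/2$, with $K$ and $\epsilon_0$ now allowed to depend on $S_s$.

This covers every differentiable kernel with $|\lambda h'(\lambda)|\le C$. It also covers the monic cubic and itersine wavelets considered by Pan et al. (2021).

## Appendix B. Proofs

### B.1 Proof of Lemma 1

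By (2), $\|z_\ell\|\le B^\ell\|X\|$ and $\|\widehat W\|_2\le B+\eta$. Put $e_\ell=\|\widehat z_\ell-z_\ell\|$. Since $\sigma$ is nonexpansive,

$$
e_{\ell+1}\le\|\widehat W(\widehat z_\ell-z_\ell)\|+\|(\widehat W-W)z_\ell\|\le(B+\eta)e_\ell+\eta B^\ell\|X\|.
$$

Adding $B^{\ell+1}\|X\|$ to both sides shows that $e_\ell+B^\ell\|X\|$ grows by a factor of at most $B+\eta$ per layer. Its initial value is $\|\Delta\|+\|X\|$. Finally, pooling gives $\|\Phi-\widehat\Phi\|^2\le\frac1N\sum_\ell e_\ell^2$. ∎

### B.2 Proof of Theorem 1

Take $\widehat W=W$ and $\eta=0$ in Lemma 1. ∎

### B.3 Proof of Theorem 2

Write $S=S_s$ and $\widehat S=\widehat S_s$, and recall that $\|S\|_2\le r$.

**Lemma 2.** Let $E$ be as in Theorem 2, and let $h(\lambda)=\sum_pc_p\lambda^p$ satisfy $|\lambda h'(\lambda)|\le C$ on the spectrum of $S$. Then $\|h(\widehat S)-h(S)\|_2\le\epsilon C+\rho_h$, where

$$
\rho_h=\sum_p|c_p|\,r^p\big[(1+\epsilon+\epsilon^2)^p-1-p\epsilon\big]=O(\epsilon^2).\tag{4}
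$$

*Proof.* The matrix $F=E-m_NI$ is normal, so $\|F\|_2=\max_i|m_i-m_N|\le\epsilon^2/2$. Setting $a=2\operatorname{Re}m_N$ and $R=F^*S+SF$, we obtain

$$
\widehat S=S+aS+R,\qquad |a|\le\epsilon,\qquad\|R\|_2\le\epsilon^2r.\tag{5}
$$

Multiply out $(S+aS+R)^p$. One term is $S^p$, and the $p$ terms with one factor $aS$ and no factor $R$ add up to $paS^p$. Bounding every other term by the product of the norms of its factors gives

$$
\|\widehat S^p-S^p-paS^p\|_2\le r^p\big[(1+\epsilon+\epsilon^2)^p-1-p\epsilon\big].
$$

Summing with the coefficients $c_p$ yields $\|h(\widehat S)-h(S)-aSh'(S)\|_2\le\rho_h$. The symmetric matrix $Sh'(S)$ has eigenvalues $\lambda h'(\lambda)$, so $\|aSh'(S)\|_2\le\epsilon C$. ∎

Now let $\widehat W$ be built from $\widehat S$, and put $\rho=\max_i\rho_{h_i}$. Each of the $J$ components of $(\widehat W-W)Z$ has the form $(h_i(\widehat S)-h_i(S))ZG_k^\top$, and so has norm at most $(\epsilon C+\rho)D\|Z\|$. Lemma 1 with $\Delta=0$ therefore gives

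$$
\|\Phi-\widehat\Phi\|\le\sqrt{\sum_{\ell=0}^{L-1}\big[(B+\eta)^\ell-B^\ell\big]^2}\;\frac{\|X\|}{\sqrt N},\qquad\eta=\sqrt J\,D(\epsilon C+\rho).\tag{6}
$$

Since $(B+\eta)^\ell-B^\ell=\epsilon CD\sqrt J\,\ell B^{\ell-1}+O(\epsilon^2)$, the triangle inequality in $\mathbb R^L$ turns (6) into (3). As $J\le J^\ell$ for $\ell\ge1$, this proves (i).

If $J\ge2$ and $L\ge3$, the term $\ell=2$ makes the sum in (1) strictly larger than the sum in (3). The coefficient of $\epsilon\|X\|/\sqrt N$ in (1) then exceeds the leading coefficient in (3) by some $\gamma>0$. Taking $\epsilon_0=\min\{1,\gamma/K\}$ proves (ii). ∎

### B.4 Proof of Proposition 1

It suffices to show that $\|h(\widehat S)-h(S)\|_2\le\epsilon C+O(\epsilon^2)$, since the rest of B.3 is unchanged. Use (5) and put $S'=(1+a)S$. Integrating $h'$ from each nonzero eigenvalue $\lambda$ of $S$ to $(1+a)\lambda$ gives

$$
\|h(S')-h(S)\|_2\le C|\log(1+a)|\le C(\epsilon+\epsilon^2).
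$$

The spectrum of $S'$ lies in $\Omega$, and that of $\widehat S$ lies in $[-2r,2r]$. There is a finite $\kappa$ such that

$$
|h(\mu)-h(\nu)|\le\kappa|\mu-\nu|\qquad(|\mu|\le2r,\ \nu\in\Omega).
$$

Indeed, for nearby $\mu$ and $\nu$ this follows from the condition at $0$ when $\nu=0$, and otherwise from the Lipschitz property near the compact set $\Omega\setminus\{0\}$. For the remaining pairs it follows because $h$ is bounded on $[-2r,2r]$.

We finish with the classical Frobenius-norm argument (see Kittaneh, 1985). If $\widehat Su=\mu u$ and $S'v=\nu v$, then

$$
\big|u^\top\big(h(\widehat S)-h(S')\big)v\big|=|h(\mu)-h(\nu)|\,|u^\top v|\le\kappa|\mu-\nu|\,|u^\top v|=\kappa|u^\top Rv|.
$$

Squaring and summing over orthonormal eigenbases of $\widehat S$ and $S'$ gives $\|h(\widehat S)-h(S')\|\le\kappa\|R\|\le\kappa\sqrt N\,r\epsilon^2$. Hence

$$
\|h(\widehat S)-h(S)\|_2\le\epsilon C+\big(C+\kappa\sqrt N\,r\big)\epsilon^2.\qquad∎
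$$
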